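\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\supp}{\operatorname{supp}}

\title{Clock Networks are Universal for Linear Information Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the clock network $N_n(R)$, each non-input node $v_k$ reads the nodes $v_{k-j}$ with $j\in R$. Atkins proved that long clock networks with $\gcd(R)=1$ are solvable over every alphabet, and found short ones whose linear solvability depends on the alphabet. We ask which dependences can occur, and show that they are exactly those which occur for arbitrary networks. From any network $N$ we construct, in polynomial time, a clock network which is linearly solvable over the same alphabets $K^\ell$ as $N$, where $K$ ranges over the finite commutative rings. Moreover, this clock network has no solution, linear or not, unless $N$ has one over some alphabet. It follows that solvability of a clock network over some finite alphabet is undecidable, and that solvability over any fixed alphabet of size at least two is NP-hard. The primes over which a clock network is linearly solvable can be prescribed by any system of integer polynomial equations.
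\end{abstract}

\maketitle

\section{The Information Flow Problem}

The information flow problem \cite{ACLY,Riis} asks whether several senders can each reach their own receiver through a shared network. Atkins \cite{Atkins} studied it on clock networks (Definition~\ref{defn:clock}), in which all the nodes are wired alike. He observed that $N_7(\{1,3\})$ is linearly solvable over $\Z_2$ but not over $\Z_3$, and that the opposite holds for $N_8(\{1,3\})$. We ask how far this can go: \emph{in what ways can the solvability of a clock network depend on the alphabet?} Theorem~\ref{thm:main} answers this question for linear circuits.

\begin{defn}
A \emph{network} of length $n$ and width $r\leq n$ is an acyclic digraph on $v_1,\ldots,v_{n+r}$ in which no edge enters the \emph{inputs} $v_1,\ldots,v_r$. A \emph{circuit} over a finite set $S$ gives each other node an $S$-valued function of the values at its in-neighbours. It is a \emph{solution} if, for all values of the inputs, $v_{n+i}$ takes the same value as $v_i$ for $1\leq i\leq r$. It is \emph{linear} if $S$ is a module over a given commutative ring $K$ and all the functions are $K$-linear. For $s\geq2$, the network is \emph{$s$-solvable} if it has a solution with $|S|=s$, and \emph{linearly $s$-solvable} if it has a linear solution with $S=K=\Z_s$.
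\end{defn}

Taking $S=K^\ell$ with $K$ a finite field gives the usual vector linear network codes.

\begin{defn}
\label{defn:clock}
Let $R$ be a finite set of positive integers and let $n>r=\max(R)$. The \emph{clock network} $N_n(R)$ has length $n$ and width $r$, and its edges are $v_{k-j}v_k$ for $k>r$ and $j\in R$.
\end{defn}

\begin{defn}
A \emph{rule} over $S$ on a digraph gives each vertex $v$ a function $f_v$ of the values at its in-neighbours. A \emph{fixed point} is an assignment $X$ of values with $X_v=f_v(X)$ for all $v$. For a network $N$, the digraph $G_N$ is formed by merging each input $v_i$ with $v_{n+i}$.
\end{defn}

Deleting the $r$ merged vertices from $G_N$ leaves an acyclic digraph. A fixed point on $G_N$, or on its reverse, is therefore determined by its values at those vertices, and there are at most $|S|^r$ fixed points. We use freely the resulting observation of Riis \cite{Riis}: $N$ has a (linear) solution over $S$ if and only if some (linear) rule on $G_N$ has $|S|^r$ fixed points. For $N=N_n(R)$, the digraph $G_N$ is the circulant on $\Z_n$ with edges $k-j\to k$ for $j\in R$.

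\begin{thm}
\label{thm:main}
From any network $N$ one can construct in polynomial time a clock network $N_n(R)$, with $\gcd(R)=1$, which has the following properties.
\begin{enumerate}
\item[(i)] For every finite commutative ring $K$ and every $\ell\geq1$, the network $N_n(R)$ has a linear solution over $K^\ell$ if and only if $N$ has one.
\item[(ii)] If $N_n(R)$ is $s$-solvable, then $N$ is $s'$-solvable for some $2\leq s'\leq s^3$.
\end{enumerate}
\end{thm}

Part (ii) covers arbitrary circuits, but only in one direction: we do not show that a nonlinear solution of $N$ carries over to $N_n(R)$. This is enough for the undecidability and hardness results of Section~\ref{sec:general}. They contrast with Atkins's theorem that $N_n(R)$ is linearly $s$-solvable for all $s$ when $\gcd(R)=1$ and $n\geq3r^3$.

Earlier work on information flow in circulant digraphs \cite{Atkins,GR,Riis,WCR} gives constructions and bounds. For unrestricted networks, NP-hardness is due to Lehman and Lehman \cite{LL}, and the simulation of polynomial equations to Dougherty, Freiling and Zeger \cite{DFZ}. Undecidability is due to K\"uhne and Yashfe \cite{KY} for vector linear codes and to Li \cite{Li} for arbitrary codes. Those networks are built from many different gadgets, whereas a clock network repeats one pattern of edges at every node.

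Our starting point is the use of Sidon sets to embed a graph in a Cayley graph \cite{BS}, which underlies the hardness of clique and chromatic number for circulant and Cayley graphs \cite{CGV,GoR}. An embedding alone does not suffice here. A solution must use the whole clock network at full capacity, and each node lies in many copies of the embedded digraph, and of its mirror image, which a solution may mix together. Section~\ref{sec:layered} prepares the digraph to be embedded. Section~\ref{sec:construction} builds the clock network and its linear solutions. Section~\ref{sec:analysis} extracts a solution of $N$ from any solution of the clock network.

\section{Layered Digraphs}
\label{sec:layered}

\begin{defn}
A \emph{layered digraph} $H$ has its vertices partitioned into \emph{layers} $H_\tau$ of a common size $m$, with no edges inside a layer. Given sets $P_v$, a map $\prod_{v\in H_\tau}P_v\to\prod_{u\in H_{\tau'}}P_u$ is \emph{local} if its coordinate $u$ depends only on the coordinates $v$ with $v\to u$.
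\begin{itemize}
\item A \emph{framing} of $H$ over a module $V$ is a family of isomorphisms $\phi_\tau:V^m\to V^{H_\tau}$ such that $\phi_{\tau'}\phi_\tau^{-1}$ is local whenever $\tau\neq\tau'$.
\item A \emph{realisation} of $H$ is a family of non-empty finite sets $P_v$ such that, for any two layers, there is a local bijection with local inverse between the two products. It is \emph{linear} if the $P_v$ are modules and the bijections are linear.
\end{itemize}
\end{defn}

The bijections in a realisation need not be compatible with one another.

\begin{prop}
\label{prop:H}
From any network $N$ one can construct in polynomial time a layered digraph $H$, with six layers, such that:
\begin{enumerate}
\item[(a)] if $N$ has a linear solution over $V=K^\ell$, then $H$ has a framing over $V$;
\item[(b)] if $(P_v)$ is a (linear) realisation of $H$ or of its reverse, then $N$ has a (linear) solution over $P_v$ for every vertex $v$.
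\end{enumerate}
\end{prop}
\begin{proof}
Let $N$ have length $\nu$ and width $\rho$. Put $h=2\nu$, $\delta=2(\nu-\rho)$ and $m=h+\delta$. Let $G$ be the disjoint union of $G_N$ and its reverse, on the vertex set $\{1,\ldots,h\}$.

The layers are called $x,x^-,x^+,y,y^-,y^+$, and the vertices of each are numbered from $1$ to $m$. Between $x$ and $y$ we include all edges, except that for $j,k\leq h$ we include $x_j\to y_k$ only when $j=k$, and $y_j\to x_k$ only when $j\to k$ in $G$. Call two ordered layers \emph{chained} if the $j$th vertex of either one has an edge to the $k$th vertex of the other exactly when $j\leq k$. For $z\in\{x,y\}$ we chain
\begin{itemize}
\item $z$ with $z^-$, both in the order $1,\ldots,m$;
\item $z$ with $z^+$, both in the order $m,\ldots,1$;
\item $z^-$ in the order $2,\ldots,m,1$ with $z^+$ in the order $1,\ldots,m$.
\end{itemize}
Every remaining pair of layers is joined by all possible edges.

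(a) A linear solution gives a matrix $A_0$, with $\ell\times\ell$ blocks supported on the edges of $G_N$, such that $\ker(I-A_0)$ projects bijectively to the input coordinates. This kernel is a complement to the other $\nu-\rho$ coordinates, so $I-A_0$ factors through $V^{\nu-\rho}$. Hence $A=A_0\oplus A_0^T$ is supported on the edges of $G$, and $I-A=BB'$ with $B':V^h\to V^\delta$ and $B:V^\delta\to V^h$. Write $x=(x',x'')$ and $y=(y',y'')$ in $V^h\oplus V^\delta$. The change of coordinates
$$ y'=x'+Bx'',\qquad y''=x''-B'y' $$
has inverse $x'=Ay'-By''$, $x''=y''+B'y'$, and both maps are local. To complete the framing, for $z\in\{x,y\}$ put
$$ z^-=(z_1,z_2-z_1,\ldots,z_m-z_{m-1}),\qquad z^+=(z_2-z_1,\ldots,z_m-z_{m-1},z_m). $$

(b) Between chained layers, a local bijection with local inverse induces a bijection on the first $k$ coordinates, for every $k$. So the two $k$th sets have the same size. In the linear case they are isomorphic, being the kernels of the projections from $k$ to $k-1$ coordinates. Reversing all edges leaves the layers chained in the opposite orders, which pairs the same vertices. Our chains pair $z_k$ with $z_k^-$, $z_k$ with $z_k^+$, and $z_k^+$ with $z_{k+1}^-$. We may therefore identify all the sets in $x,x^-,x^+$ with one set (or module) $P$, and all those in $y,y^-,y^+$ with one set (or module) $Q$. Since $|P|^m=|Q|^m$, they have a common size $s$.

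Suppose the realisation is of $H$. Classify the $s^m$ pairs $(x,y)$ matched by the bijection according to $(x'',y'')$. Some class has at least $s^{m-2\delta}=s^{2\rho}$ members, and in the linear case the class of $(0,0)$ does. On this class, locality gives functions with
$$ y_k=\alpha_k(x_k),\qquad x_k=\beta_k(y_j : j\to k\mbox{ in }G)\qquad(k\leq h). $$
Substituting either family into the other gives a rule on $G$ over $P$ and a rule on $G$ over $Q$, each with at least $s^{2\rho}$ fixed points. Each half of $G$ has at most $s^\rho$ fixed points, so $G_N$ has exactly $s^\rho$. For the reverse of $H$, exchange $x$ with $y$ and use that $G$ is isomorphic to its reverse.
\end{proof}

To control nonlinear circuits we enlarge $H$, using the twelve Hamilton paths of the complete graph on $\{1,2,3,4\}$. The complement $\bar\psi$ of such a path $\psi$ is again a Hamilton path.

\begin{defn}
\label{defn:Pi}
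The layered digraph $\Pi$ has $t=216$ layers $(\tau,\psi,\epsilon)$, where $\tau$ is a layer of $H$, $\psi$ is a Hamilton path and $\epsilon\in\Z_3$. This layer has a vertex $(v,e)$ for each $v\in H_\tau$ and each edge $e$ of $\psi$. That vertex has an edge to a vertex $(u,e')$ of another layer if and only if
\begin{itemize}
\item $v=u$ or $v\to u$ in $H$, and
\item $e'$ joins the two components of $\psi-e$.
\end{itemize}
Let $\theta$ be the permutation of the vertices which adds $1$ to $\epsilon$. We number the layers $\Pi_i$, $i\in\Z_t$, so that $\theta\Pi_i=\Pi_{i+72}$, and we call $i\pm72$ the \emph{twins} of $i$.
\end{defn}

The edges between twin layers are exactly the edges $v\to\theta v$ and $\theta v\to v$.

\begin{defn}
Two layers of a layered digraph are \emph{separated} if, for every vertex $p$ of one and every vertex $p'$ of the other, some third layer contains no common in-neighbour of $p$ and $p'$.
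\end{defn}

\begin{prop}
\label{prop:Pi}
A framing of $H$ over $V$ gives a framing of $\Pi$ over $V$. Any two layers with complementary paths are separated, both in $\Pi$ and in its reverse.
\end{prop}
\begin{proof}
Identify $V^{3m}$ with the quadruples $(w_1,\ldots,w_4)$ in $V^m$ modulo the constant quadruples. Give the layer $(\tau,\psi,\epsilon)$ the coordinates $\phi_\tau(w_a-w_b)$, where $ab$ runs over the edges of $\psi$ with $a<b$. The difference along any edge $e'$ is a signed sum of the differences along those $e\in\psi$ whose removal separates the ends of $e'$. So this is a framing.

The complementary paths $1234$ and $2413$ have no common edge. Deleting an edge gives one of the cuts $1|234$, $12|34$, $123|4$ in the first, and one of $2|134$, $24|13$, $124|3$ in the second. So by symmetry, vertices $p=(v,e)$ and $p'=(v',e')$ of layers with complementary paths have different edges and different cuts.

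Some Hamilton path contains both $e$ and $e'$. In a layer with that path, in-neighbours of $p$ have second entry $e$ and in-neighbours of $p'$ have second entry $e'$, so none is common.

For the reverse, let the two cuts be $C|\bar C$ and $E|\bar E$. At most one of the sets $C\cap E$, $C\cap\bar E$, $\bar C\cap\bar E$, $\bar C\cap E$ is empty. Run through these sets in this cyclic order, starting after the empty one if there is one. This gives a Hamilton path with no edge crossing both cuts, and a layer with that path contains no common out-neighbour of $p$ and $p'$. Each path belongs to $18$ layers, so in both cases we can choose a third layer.
\end{proof}

\section{Construction of the Clock Network}
\label{sec:construction}

Choose integers $1\leq\lambda(v)\leq w$, for $v\in\Pi$, which are distinct modulo $|\Pi|$, and such that a sum of four of them (repetition allowed) determines its summands up to order. We can choose them greedily with $w=O(|\Pi|^8)$, because at each step the condition on sums forbids only $O(|\Pi|^7)$ values. Identify $v\in\Pi_i$ with the point $(i,\lambda(v))$ of $\Z_t\times\Z$, and put
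$$ D=\{u-v : v\to u\mbox{ in }\Pi\},\qquad D_i=\{z : (i,z)\in D\}. $$

\begin{defn}
\label{defn:R}
Let $g=12w|\Pi|$, $M=6t(t-1)$ and $L=tM$. For $1\leq j\leq L-t$ let
$$ \Sigma_j=\begin{cases}
D_i & \mbox{if } j=iM,\\
\emptyset & \mbox{if } j\equiv-e \pmod M \mbox{ for some } 1\leq e<t,\\
\{0\} & \mbox{if } j=L-t,\\
\{-w,\ldots,w\} & \mbox{otherwise.}
\end{cases} $$
The clock network of Theorem~\ref{thm:main} is given by
$$ n=Lg,\qquad R=\{jg+\sigma : 1\leq j\leq L-t,\ \sigma\in\Sigma_j\}. $$
\end{defn}

Its width is $r=(L-t)g$, and $\gcd(R)=1$ because $g,g+1\in R$. Its size is polynomial in that of $N$. We solve it using a periodic parity check matrix. The matrix is built by spreading each elementary operation over $t$ consecutive steps, as Atkins does with his step matrices \cite{Atkins}.

\begin{prop}
\label{prop:b}
Let $\Lambda=\Z[c]/(c^t-1)$. There are vectors $b_k\in\Lambda^t$, for $k\in\Z$, such that any $t$ consecutive ones form a basis, and for all $k$,
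$$ b_{k+t}\in b_k+\Lambda b_{k+1}+\cdots+\Lambda b_{k+t-1}\qquad\mbox{and}\qquad b_{k-M}=cb_k. $$
\end{prop}
\begin{proof}
For a unit $u$, the matrix
$$ W(u)=\begin{pmatrix}1&u\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-u^{-1}&1\end{pmatrix}\begin{pmatrix}1&u\\0&1\end{pmatrix} $$
satisfies Whitehead's identity $W(u)W(-1)=\operatorname{diag}(u,u^{-1})$. Since $c^t=1$, the matrix $c^{-1}I_t$ is the product, over $1\leq i<t$, of $\operatorname{diag}(c^{-i},c^i)$ placed in positions $i,i+1$. So it is a product of $M$ elementary matrices.

Start with the standard basis $b_0,\ldots,b_{t-1}$ and apply these $M$ operations in turn, writing out the whole basis after each one. Each operation adds a multiple of one basis vector to another, so the first relation holds, and any $t$ consecutive vectors form a basis. The last basis written is $c^{-1}b_0,\ldots,c^{-1}b_{t-1}$. Hence we can extend the sequence to all of $\Z$ by the second relation.
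\end{proof}

\begin{prop}
\label{prop:solve}
If $\Pi$ has a framing over a finite module $V$, then $N_n(R)$ has a linear solution over $V$.
\end{prop}
\begin{proof}
Let $c$ act on $U=\bigoplus_iV^{\Pi_i}$ by mapping the $i$th summand to the next through $\phi_{i+1}\phi_i^{-1}$. Then $c^t=1$, so $U$ is a $\Lambda$-module. For $0<i<t$, the $(u,v)$ entry of $c^i$ vanishes unless $\lambda(u)-\lambda(v)\in D_i$.

The $\lambda(v)$ form a complete set of residues modulo $|\Pi|$, which divides $g$. So $\Z_n$ is partitioned into the $g/|\Pi|$ sets
$$ \{x+kg+\lambda(v) : k\in\Z_L,\ v\in\Pi\},\qquad x=0,|\Pi|,2|\Pi|,\ldots,g-|\Pi|. $$
An assignment of values to one such set is a sequence $(X_k)_{k\in\Z_L}$ in $U$. The vectors $b_k$ have period $L$, and on each set we impose the equation
\begin{equation}
\label{eq:check}
\sum_{k\in\Z_L}b_kX_k=0\quad\mbox{in }U^t.
\end{equation}
It has at least $|U|^{L-t}$ solutions, which gives at least $|V|^r$ assignments on $\Z_n$ in all. It remains to show that they are fixed points of one linear rule.

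Let $a_k:\Lambda^t\to\Lambda$ give the coefficient of $b_k$ in the basis $b_k,\ldots,b_{k+t-1}$. Applying $a_k$ to \eqref{eq:check} gives
$$ X_k=-\sum_{j=1}^{L-1}a_k(b_{k-j})X_{k-j}. $$
A non-zero $(u,v)$ entry in the $j$th coefficient needs an edge of length $jg+\lambda(u)-\lambda(v)$. If $j=iM$, the coefficient $a_k(b_{k-j})$ is $c^i$. If $j\equiv-e\pmod M$ with $1\leq e<t$, then $b_{k-j}$ is a multiple of $b_{k+e}$ and the coefficient is $0$; this covers all $j>L-t$. If $j=L-t$, the coefficient is $a_k(b_{k+t})=1$. For every other $j$, all the differences $\lambda(u)-\lambda(v)$ lie in $\Sigma_j$. So every length we need is in $R$.
\end{proof}

\section{Analysis of an Arbitrary Solution}
\label{sec:analysis}

Suppose that $N_n(R)$ has a solution over $S$, where $|S|\geq2$, and let $(f_q)$ be the corresponding rule on $\Z_n$. Any $r$ cyclically consecutive values determine a fixed point, and there are $|S|^r$ fixed points. So any assignment to $r$ cyclically consecutive vertices extends to a fixed point. After renaming the symbols at each vertex, we may assume that the constant assignment $0$ is a fixed point. In the linear case no renaming is needed.

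\begin{defn}
A \emph{cell} is a point $(i,z)\in\Z_t\times\Z$ with $|z|\leq4w$. We identify it with the vertex $iMg+z$ of $\Z_n$. The cells $(i,z)$ with a given $i$ form \emph{row $i$}. A cell $q$ \emph{sees} a cell $p$ if $q-p\in D$.

A \emph{word} $\xi$ on row $i$ assigns a symbol to each of its cells. Its support $\supp\xi$ is the set of cells with a non-zero symbol, and $\xi$ is \emph{central} if these all have $|z|\leq w$. For $j\neq i$, the \emph{response} $F_{ji}\xi$ is the word on row $j$ obtained by placing $\xi$ on row $i$ and $0$ on all other vertices, and evaluating $f_q$ at each cell $q$ of row $j$.
\end{defn}

\begin{prop}
\label{prop:response}
Let $i,j,k$ be distinct and let $\xi$ be a word on row $i$.
\begin{enumerate}
\item[(a)] The value of $F_{ji}\xi$ at $q$ depends only on the cells which $q$ sees, and it is $0$ if $\xi$ vanishes on them.
\end{enumerate}
If $\xi$ is central, then also:
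\begin{enumerate}
\item[(b)] $F_{ij}F_{ji}\xi=\xi$;
\item[(c)] every cell of $\supp F_{ki}\xi$ sees a cell of $\supp F_{ji}\xi$;
\item[(d)] in the linear case, $F_{kj}F_{ji}\xi=-F_{ki}\xi$.
\end{enumerate}
\end{prop}
\begin{proof}
Row $j$ lies in the interval $J_j=\{jMg+y : -g/2\leq y<tg-g/2\}$, which has $n-r$ vertices. These $t$ intervals are disjoint. An in-neighbour of a cell $(l,z)$ has the form $(lM-d)g+z-\sigma$, where $\sigma\in\Sigma_d$ and $|z-\sigma|\leq5w<g/2$. It lies in $J_j$ only if $d\equiv(l-j)M-e\pmod L$ for some $0\leq e<t$. By Definition~\ref{defn:R}, this forces $e=0$, $l\neq j$ and $\sigma\in D_{l-j}$. This proves (a). It also shows that a cell of row $j$ has no in-neighbour in $J_j$, and that if $|z|\leq3w$ then all in-neighbours of $(l,z)$ in $J_j$ are cells of row $j$.

Let $X$ be the fixed point which, outside $J_j$, equals $\xi$ on row $i$ and $0$ elsewhere. On row $j$ it equals $\eta=F_{ji}\xi$. Write $f_q(\xi,\eta)$ for the value of $f_q$ when rows $i$ and $j$ carry $\xi$ and $\eta$ and all other vertices carry $0$. Then $X_q=f_q(\xi,\eta)$ for every cell $q$ with $|z|\leq3w$. For $q$ in row $i$, this says $\xi(q)=(F_{ij}\eta)(q)$. For $q$ in row $k$, it says $f_q(\xi,\eta)=0$. This gives (d) at $q$, and it shows that $(F_{ki}\xi)(q)=0$ if $q$ sees no cell of $\supp\eta$. At cells with $|z|>3w$, all the words in (b)--(d) vanish by (a).
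\end{proof}

\begin{defn}
A \emph{tile} is a translate of $\Pi$ or of $-\Pi$ in $\Z_t\times\Z$ which contains the origin $o$. We write $T_i$ for the part of a tile $T$ in row $i$.
\end{defn}

A word supported in a tile is central. The choice of $\lambda$ gives the following property.
\begin{quote}
$(*)$ If two sums of $d\leq4$ elements of a tile are equal, then they have the same summands.
\end{quote}
Draw an edge $p\to q$ in a tile when $q$ sees $p$. By $(*)$, a translate of $\Pi$ is then a copy of the digraph $\Pi$, and a translate of $-\Pi$ is a copy of its reverse. In both cases the layers are the sets $T_i$, and $D$ is the set of differences along the edges of $T$. So we can treat the two kinds of tile together.

\begin{prop}
\label{prop:geometry}
Let $T$ be a tile.
\begin{enumerate}
\item[(a)] A cell outside $T$ sees at most two cells of $T$. If it sees two, $p$ and $p'$, then it equals $p+p'-u$ for a common in-neighbour $u\in T$ of $p$ and $p'$.
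\item[(b)] If $j$ is a twin of $i$, then a cell of row $j$ sees at most one cell of $T_i$, and two cells of row $i$ see at most one common cell of row $j$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) If $q\notin T$ sees $p\in T$, then $q=p+v-u$ for an edge $u\to v$ of $T$, and $u\notin\{p,v\}$. If $q$ also sees $p'\neq p$, write $q=p'+v'-u'$ in the same way. Then $p+v+u'=p'+v'+u$, so $(*)$ gives $u=u'$, $v=p'$ and $v'=p$. In particular $p'$ is determined by the first expression.

(b) The differences which join the two rows, in a given direction, are the elements $\vartheta a-a$ with $a\in T$, where $\vartheta$ is one of the permutations $\theta^{\pm1}$ of $T$. By $(*)$, the following equations hold in the free abelian group on $T$. If a cell sees $p,p'\in T_i$, then $p+\vartheta a-a=p'+\vartheta a'-a'$. Identifying the points of each $\vartheta$-orbit shows that $p$ and $p'$ are in the same orbit, so $p=p'$.

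Next suppose that $p_1,p_2$ both see $q_1,q_2$, and write $p_\alpha-q_\beta=\vartheta a_{\alpha\beta}-a_{\alpha\beta}$. Then the formal sum $a_{11}+a_{22}-a_{12}-a_{21}$ is $\vartheta$-invariant. Orbits have three points, so this sum is zero. Hence $a_{11}\in\{a_{12},a_{21}\}$, and so $q_1=q_2$ or $p_1=p_2$.
\end{proof}

\begin{defn}
A word is \emph{confined} to a tile $T$ if the word and all of its responses are supported in $T$. Let $\Omega_i(T)$ be the set of such words on row $i$.
\end{defn}

\begin{prop}
\label{prop:confined}
Let $T$ be a tile and let $\xi$ be a word supported in $T_i$.
\begin{enumerate}
\item[(a)] If the responses of $\xi$ in two rows are supported in $T$, then $\xi\in\Omega_i(T)$.
\item[(b)] If $T_i$ and $T_j$ are separated and $F_{ji}\xi$ is supported in $T$, then $\xi\in\Omega_i(T)$.
\item[(c)] $\Omega_i(T)=\prod_{p\in T_i}P_T(p)$ for some sets $P_T(p)\subseteq S$ containing $0$. In the linear case they are submodules.
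\item[(d)] If $T_i$ and $T_j$ are separated, then $F_{ji}$ and $F_{ij}$ are inverse local bijections between $\Omega_i(T)$ and $\Omega_j(T)$. In the linear case this holds for all $i\neq j$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) By Proposition~\ref{prop:response}(a,c), a cell in the support of any further response sees cells of $T$ in three rows. So it lies in $T$, by Proposition~\ref{prop:geometry}(a).

(b) Suppose that $q\in\supp F_{ki}\xi$ lies outside $T$. It sees some $p\in T_i$ and some $p'\in T_j$, so $q=p+p'-u$ for a common in-neighbour $u\in T_{i+j-k}$. Choose a third layer $T_l$ which contains no common in-neighbour of $p$ and $p'$. Then $i$, $j$, $l$ and $i+j-k$ are distinct, so $k'=i+j-l$ differs from $i$, $j$ and $k$.

By Proposition~\ref{prop:response}(c), $q$ sees some $q_1\in\supp F_{k'i}\xi$. This cell is outside $T$, since $q$ cannot see three cells of $T$. As before, $q_1=p_1+p_1'-u_1$, where $u_1\in T_l$ is a common in-neighbour of some $p_1\in T_i$ and $p_1'\in T_j$. Since $q-q_1\in D$, we have $q-q_1=a-b$ with $a,b\in T$. Thus
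$$ p+p'+u_1+b=p_1+p_1'+u+a. $$
Applying $(*)$ and comparing rows gives $a=u_1$ and $b=u$, and then $p=p_1$ and $p'=p_1'$. This contradicts the choice of $l$.

(c) By (a), $\xi$ is confined if and only if its responses in the two twin rows vanish at each cell outside $T$. By Proposition~\ref{prop:geometry}(b), each of these conditions involves at most one coordinate of $\xi$. The zero word satisfies all of them.

(d) Let $\xi\in\Omega_i(T)$ and $\eta=F_{ji}\xi$. Both $\eta$ and $F_{ij}\eta=\xi$ are supported in $T$. So $\eta\in\Omega_j(T)$, by (b) if the layers are separated and by Proposition~\ref{prop:response}(d) in the linear case. The same holds with $i$ and $j$ exchanged. Now use Proposition~\ref{prop:response}(a,b).
\end{proof}

We still have to show that there are enough confined words.

\begin{prop}
\label{prop:split}
Some tile $T$ has $|P_T(o)|\geq2$. In the linear case, $S$ is the direct sum of the modules $P_T(o)$ over a family of tiles.
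\end{prop}
\begin{proof}
Regard each $a\in S$ as the word on row $0$ with $a$ at $o$ and $0$ elsewhere. Let $i=72$, and let $Y$ be the set of cells of row $i$ which see $o$. These are also the cells of row $i$ which $o$ sees. By Proposition~\ref{prop:response}(a,b), $F_{i0}$ maps $S$ bijectively to the set of words $\eta$ supported in $Y$ for which $F_{0i}\eta$ vanishes away from $o$. Every other cell of row $0$ sees at most one cell of $Y$, by Proposition~\ref{prop:geometry}(b). So this set of words is a product of sets containing $0$. Writing
$$ S_p=\{a\in S : \supp F_{i0}a\subseteq\{p\}\}\qquad(p\in Y), $$
we get $|S|=\prod_p|S_p|$, and in the linear case $S=\bigoplus_pS_p$.

Fix $p\in Y$. Then $p=\theta v-v$ for some $v\in\Pi$, and the tiles $T=\Pi-v$ and $T'=p-T$ both contain $o$ and $p$. By Proposition~\ref{prop:Pi}, the $18$ layers $T_j$ whose path is complementary to that of $T_0$ are separated from $T_0$. They have $j\notin\{0,i\}$. At most four of them have $2j\in\{0,i\}$, so we may choose one with $2j\notin\{0,i\}$.

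We claim that $T_j\cap T'_j=\emptyset$, and that no cell $q\neq o$ of row $0$ sees both a cell of $T_j$ and a cell of $T_j'$. Take $u_1\in T_j$ and $o+p-u_2\in T_j'$, so that $u_2\in T_{i-j}$. Neither $u_1$ nor $u_2$ is $o$ or $p$, so the two cells differ by $(*)$. If $q$ sees both, then $o+p-u_1-u_2$ is the difference of $q-u_1\in D$ and another element of $D$. By $(*)$, $q-u_1$ is one of
$$ o-u_1,\qquad p-u_1,\qquad o-u_2,\qquad p-u_2. $$
Their first coordinates are $-j$, $i-j$, $j-i$ and $j$. That of $q-u_1$ is $-j$, so only the first case is possible, and $q=o$. This proves the claim.

Let $a\in S_p$ and $\zeta=F_{j0}a$. Each cell of $\supp\zeta$ sees both $o$ and $p$, so it lies in $T_j\cup T_j'$ by Proposition~\ref{prop:geometry}(a). Let $\zeta_1$ equal $\zeta$ on $T_j$ and $0$ elsewhere, and put $a_1=F_{0j}\zeta_1$. By the claim, at each cell other than $o$, the word $a_1$ either vanishes or agrees with $F_{0j}\zeta=a$. So $a_1\in S$. Its response in row $j$ is $\zeta_1$, and therefore $a_1\in P_T(o)$ by Proposition~\ref{prop:confined}(b).

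If $a_1=0$ then $\zeta_1=0$. The responses of $a$ in rows $i$ and $j$ are then supported in $T'$, so $a\in P_{T'}(o)$ by Proposition~\ref{prop:confined}(a). Since some $S_p$ has a non-zero element, this proves the first statement.

Now suppose the solution is linear. In each of $T$ and $T'$, the only cell of row $i$ which sees $o$ is $p$. So $P_T(o)$ and $P_{T'}(o)$ lie in $S_p$. Then $a-a_1\in S_p$, and its response $\zeta-\zeta_1$ is supported in $T'$, so $a-a_1\in P_{T'}(o)$. An element of both modules has zero response in row $j$, so it is zero. Hence $S_p=P_T(o)\oplus P_{T'}(o)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A linear solution of $N$ over $K^\ell$ gives one of $N_n(R)$, by Propositions~\ref{prop:H}(a), \ref{prop:Pi} and~\ref{prop:solve}.

Conversely, take a solution of $N_n(R)$ over $S$ and a tile $T$. Name the cells and layers of $T$ as in Definition~\ref{defn:Pi}, and let $o$ lie in the layer $(\tau_0,\psi,\epsilon)$. Let $H'$ be $H$ or its reverse, according as $T$ is a translate of $\Pi$ or of $-\Pi$. The six layers $(\tau,\psi,\epsilon)$ induce three disjoint copies of $H'$, one for each edge of $\psi$.

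In the linear case, Proposition~\ref{prop:confined}(d) gives inverse local bijections between any two of these layers. By locality they act on the three copies separately. So the copy containing $o$ carries a linear realisation of $H'$, and $N$ has a linear solution over $P_T(o)$ by Proposition~\ref{prop:H}(b). Taking the direct sum of these solutions over the tiles of Proposition~\ref{prop:split} gives a linear solution over $S$. This proves (i).

In general, choose $T$ with $|P_T(o)|\geq2$. For $v\in H_\tau$, let $P_v$ be the product of the sets $P_T(v,e)$ over the three cells $(v,e)$ of the layer $(\tau,\psi,\epsilon)$. For $\tau\neq\tau'$, Propositions~\ref{prop:Pi} and~\ref{prop:confined}(d) give bijections along the two steps
$$ (\tau,\psi,\epsilon)\longrightarrow(\tau',\bar\psi,\epsilon)\longrightarrow(\tau',\psi,\epsilon). $$
Group the cells of each layer in threes according to $v$. Then the first bijection and its inverse are local for $H'$, while the second and its inverse act on each group separately. So $(P_v)$ is a realisation of $H'$. The group containing $o$ has $2\leq|P_v|\leq|S|^3$, and (ii) follows from Proposition~\ref{prop:H}(b).
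\end{proof}

\section{General Clock Networks}
\label{sec:general}

To apply Theorem~\ref{thm:main} to arbitrary circuits, we need hard networks which have a linear solution whenever they have any solution. The next two propositions supply them in the form we need. The first is the construction of Dougherty and Zeger \cite{DZ}, and the second follows the method of Li \cite{Li}.

A \emph{demand network} is defined like a network, except that each input may be demanded by several nodes (and is demanded by at least one).

Given a node $Y$ and a set of nodes $\mathcal Z$, a \emph{test} consists of a new input $z$, a new node $W=f(Y,z)$, and a new node which reads $W$ and $\mathcal Z$ and demands $z$. If $Y$ is a linear function of $\mathcal Z$, then the demand can be met with $W=Y+z$. Conversely, suppose the demand is met and $f(\cdot,z)$ is injective for each $z$. Then $Y$ is a function of $\mathcal Z$. Indeed, the demand makes $f(y,\cdot)$ a bijection for each value $y$ taken by $Y$. If $y$ and $y'$ occur with the same value of $\mathcal Z$, choose $z,z'$ with $f(y,z)=f(y',z')$. The demand gives $z=z'$, and so $y=y'$.

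\begin{prop}
\label{prop:demand}
A demand network can be converted in polynomial time into a network which has solutions, and linear solutions, over exactly the same alphabets.
\end{prop}
\begin{proof}
Suppose $Y$ and $Y'$ both demand $x$. Drop these two demands, add the test for $Y$ and $\{Y'\}$, and add a node which reads $W$ and $z$ and demands $x$. A solution extends by taking $W=Y+z$, for an abelian group structure on the alphabet. Conversely, for each $z$ the input $x$ is a function of $f(Y,z)$, and $x$ takes all values. So $f(\cdot,z)$ is a bijection and $Y$ is a permutation of $x$. By the test, $Y'$ is also a permutation of $x$. Undoing these permutations, which are linear in the linear case, meets the original demands. Repeat until each input is demanded once.
\end{proof}

\begin{prop}
\label{prop:endo}
Consider a finite system of conditions on unknown endomorphisms $\gamma_a$ of an abelian group, each of one of the forms
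$$ \gamma_c=\gamma_a\gamma_b,\qquad \bigcap_{a\in I}\ker\gamma_a=0,\qquad \bigcap_{a\in I}\ker(\gamma_a-\gamma_b)=0. $$
One can construct in polynomial time a clock network with the following properties. If the system can be satisfied on $\Z_s^\ell$, then the clock network has a linear solution over $\Z_s^\ell$. If the clock network is $s$-solvable for some $s\geq2$, then the system can be satisfied on a non-zero finite abelian group.
\end{prop}
\begin{proof}
By Theorem~\ref{thm:main} and Proposition~\ref{prop:demand}, it suffices to construct a demand network with these properties. We start with three inputs $A_1,A_2,A_3$, regarded as independent and uniform on the alphabet $S$. A \emph{variable} is one of these inputs, or a node which reads all three. Each variable $Y$ below has an intended value, which is an additive function of the inputs in which some $A_i$ has coefficient $1$.

To require that $Y$ is a function of a set $\mathcal Z$ of variables, we add the test for $Y$ and $\mathcal Z$, and a node which demands $A_i$ and reads $W$, $z$ and the other two inputs. With $z$ and the other inputs fixed, this demand makes both maps $A_i\mapsto Y\mapsto W$ bijections. So the test enforces the requirement, and $Y$ is uniform on $S$. We impose the trivial requirement with $\mathcal Z=\{A_1,A_2,A_3\}$ on every variable, so that all are uniform. If the intended values on $\Z_s^\ell$ satisfy a requirement, then its demands can be met linearly, because $\Z_s^\ell$ is an injective $\Z_s$-module.

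We use two results of Li, in which $\{i,j,k\}=\{1,2,3\}$.
\begin{itemize}
\item \cite[Propositions 5 and 6]{Li} Take variables $A_{12},A_{13},A_{23},A_{123}$. Suppose that in each of the six triples $\{A_i,A_j,A_{ij}\}$ and $\{A_i,A_{jk},A_{123}\}$, the members are pairwise independent and each is a function of the other two. Then, after renaming the values of each variable, $S$ is an abelian group with $A_{ij}=A_i+A_j$ and $A_{123}=A_1+A_2+A_3$.
\item \cite[Proposition 14]{Li} Write $Y\equiv Y'\mid Z$ if each of $Y$ and $Y'$ is a function of the other together with $Z$. Suppose further that $U,U^*,U^{**}$ are uniform on $S$ and
\begin{gather*}
U\equiv A_i\mid A_j,\qquad U^*\equiv A_i\mid A_{jk},\qquad U^{**}\equiv A_{ik}\mid A_j,\\
U\equiv U^*\mid A_k,\qquad U\equiv U^{**}\mid A_k.
\end{gather*}
Then, after renaming its values, $U=A_i-\gamma A_j$ for an endomorphism $\gamma$.
\end{itemize}
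Pairwise independence is automatic here. Any two members of a triple determine $(A_i,A_j)$ or $(A_i,A_{jk})$, which is uniform on $S^2$. In the second result, every $\gamma$ is allowed, with intended values $U^*=A_i-\gamma(A_j+A_k)$ and $U^{**}=A_i+A_k-\gamma A_j$.

So we can introduce a variable $U_a=A_1-\gamma_aA_2$ for each unknown. An additive map is a function of some others exactly when it vanishes on their common kernel. For a condition $\gamma_c=\gamma_a\gamma_b$, introduce $U'=A_1-\gamma'A_3$ and $U''=A_3-\gamma''A_2$. Require $U_a$ to be a function of $(U',A_{23})$, $U_b$ of $(A_{13},U'')$, and $U_c$ of $(U',U'')$. These requirements say that $\gamma_a=-\gamma'$, $\gamma_b=-\gamma''$ and $\gamma_c=\gamma'\gamma''$. For a condition of the second or third form, require $A_2$ to be a function of the $U_a$ with $a\in I$, together with $A_1$ or with $U_b$ respectively.
\end{proof}

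\begin{cor}
No algorithm decides, given $n$ and $R$, whether $N_n(R)$ is $s$-solvable for some $s\geq2$. When such an $s$ exists, the least one is not bounded by any computable function of $n$. For each prime $p$, it is also undecidable whether $N_n(R)$ has a linear solution over $\Z_p^\ell$ for some $\ell\geq1$.
\end{cor}
\begin{proof}
By Slobodskoi's theorem \cite{Slob}, it is undecidable whether a given element $\omega$ of a given finitely presented group is non-trivial in some finite quotient. Add new generators $\beta$ and $\omega'$, with the relation $\omega'\beta=\beta\omega$. Using further generators, we may assume that $\omega$ and the identity $e$ are generators and that all relations have the form $c=ab$. Impose $\gamma_c=\gamma_a\gamma_b$ for each relation, $\ker\gamma_a=0$ for each generator, and
$$ \ker(\gamma_\omega-\gamma_e)\cap\ker(\gamma_{\omega'}-\gamma_e)=0. $$

A solution on a non-zero finite abelian group is an action by automorphisms. In it $\gamma_\omega\neq1$, since otherwise $\gamma_{\omega'}=1$ too. So $\omega$ is non-trivial in a finite quotient. Conversely, suppose $\omega$ is non-trivial in a finite quotient $Q$. In the regular representation $\Z_p^Q$, the fixed space of $\omega$ has dimension at most $|Q|/2$. Choosing $\gamma_\beta$ to carry this space to one which meets it trivially gives a solution. Both undecidability statements now follow from Proposition~\ref{prop:endo}. A computable bound on $s$ would allow an exhaustive search.
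\end{proof}

\begin{cor}
Fix $s\geq2$. For clock networks, given explicitly as digraphs, deciding $s$-solvability is NP-hard and deciding linear $s$-solvability is NP-complete.
\end{cor}
\begin{proof}
Deciding whether a hypergraph is $2$-colourable is NP-complete \cite{Lovasz}. Take an unknown $\gamma_a$ for each vertex. With auxiliary unknowns for products, require these to be commuting idempotents. Take also $\gamma_e$ with $\gamma_e=\gamma_e\gamma_e$ and $\ker\gamma_e=0$, so that $\gamma_e=1$. For each hyperedge $I$, impose the second and third forms of condition, with $b=e$.

A proper colouring by $0$ and $1$ satisfies this system on $\Z_s$. Conversely, a non-zero group with finitely many commuting idempotent endomorphisms has a non-zero element on which each acts as $0$ or $1$, and these values form a proper colouring. So Proposition~\ref{prop:endo} gives hardness of both problems. A linear solution can be checked in polynomial time.
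\end{proof}

\begin{cor}
For any finite set of integer polynomials, there is a clock network which, for every prime $p$, is linearly $p$-solvable if and only if the polynomials have a common root in $\Z_p$. In particular, every finite or cofinite set of primes occurs in this way.
\end{cor}
\begin{proof}
Dougherty, Freiling and Zeger \cite{DFZ} construct a network coding problem which has a scalar linear solution over a finite field exactly when the polynomials have a common root in that field. Taking one node for each of its messages, edges and demands gives a demand network, once any undemanded message is given a node which reads and demands it. Apply Proposition~\ref{prop:demand} and Theorem~\ref{thm:main}(i). If $k$ is the product of a finite set of primes, then the constant polynomial $k$ gives that set and $kx-1$ gives its complement.
\end{proof}

The clock networks of Definition~\ref{defn:R} are short, with $n/r=M/(M-1)$, and $|R|$ grows with $N$. We do not know whether solvability over some alphabet stays undecidable when $|R|$ is bounded. We also do not know whether a clock network can be solvable without having a linear solution over any $K^\ell$.

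\end{document}
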